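# Two Quadratics Versus Three: Support Size and Complexity of Nash Equilibria in Non-Convex Leader-Follower Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study network aggregative games with unconstrained linear-quadratic followers and one leader, whose cost is a convex canonical function of $p$ quadratics. A pure Nash equilibrium (NE) need not exist. We ask over how many strategies the leader must then randomize, and whether an equilibrium can be computed. The leader's strategy set is either a ball in $\mathbb R^m$ or the whole space. In the second case we assume that some combination of the quadratics is positive definite and that best responses stay in a ball. Let $r=p+1$ in the first case and $r=p$ in the second. We prove that the number of strategies needed in the worst case is exactly $1$ for $r=1$, $2$ for $r=2$, and $m+1$ for $r\ge3$. For rational polynomial costs, the complexity has the same threshold. If $r\le2$, an exact NE can be found, and the existence of a pure NE decided, in polynomial time. For every fixed $r\ge3$, deciding whether a pure NE exists is NP-hard and finding an approximate mixed NE is PPAD-complete, although the Stackelberg decision problem remains polynomial. The main tool for $r=2$ is a fixed-point theorem for correspondences whose values are intersections of two quadrics.**

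***Index Terms*—Non-convex game, leader-follower game, mixed Nash equilibrium, Stackelberg equilibrium, canonical duality, computational complexity.**

## I. Introduction

Non-convex costs in localization and resource allocation are often convex functions of a few quadratic measurements. Li, Chen, Gan, Gu, and Lü [1] placed a leader with such a cost above a network of linear-quadratic followers. They seek a Stackelberg equilibrium (SE) when the leader can commit, and a Nash equilibrium (NE) when it cannot. Their method attaches one canonical dual variable to each measurement. It certifies a stationary point as a global equilibrium when an associated Hessian is positive definite. Chen et al. [2] use the same kind of certificate for several non-convex players.

The certificate forces the leader's best response to be unique. In simple games of this class, however, the leader must be indifferent between distant strategies and randomize among them (Example 1). This raises a question about the canonical representation itself: *does the number of quadratic measurements control how much the leader must randomize, and how hard an NE is to find?*

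Existing results do not use this parameter. The support bound of Stein, Ozdaglar, and Parrilo [3] is the rank of the game plus one. Here it gives $m+1$ strategies, where $m$ is the leader's dimension, and the rank can be $m$ with a single measurement. Reference [4] obtains approximate pure equilibria of non-convex aggregative games when the players are numerous and individually small, which a leader is not. Optimization over a fixed number of quadratics is tractable by the theorem of Grigoriev and Pasechnik [5]. This settles the SE problem, but not the NE problem, in which the leader must be globally optimal against an aggregate that its own strategy generates. A geometric contrast between two and three quadrics is known: two quadratic inequalities have a simple convex hull [6], whereas three real quadrics can intersect in many components [7]. That contrast suggested the threshold proved here.

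Let $r$ be the number of quadratics in the leader's problem, counting a ball constraint as one. Under Assumptions 1 and 2 below, and with rational polynomial data for the computational statements, our contributions are as follows.

- For $r=1$ a pure NE exists. For $r=2$ some NE uses at most two leader strategies, whatever the dimension and the network. For $r\ge3$ there are games in every dimension in which each NE uses at least $m+1$ (Theorem 1).
- For $r\le2$ we compute an exact NE, and decide whether a pure one exists, in polynomial time (Theorem 2). Unlike the convergence results of [1], [2], this needs no monotonicity or weak coupling, and no check of the output afterward.
- For every fixed $r\ge3$, pure NE existence is NP-hard and approximate NE computation is PPAD-complete (Theorems 3 and 4). This holds for a least-squares leader and two followers, although best responses and the SE can be approximated in polynomial time. Thus the advantage of commitment known for bimatrix games [8] appears here exactly from the third quadratic on, unless the hard problems are polynomial.

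Section II collects the results that we quote, and Section III formulates the game. Sections IV, V, and VI treat support size, algorithms, and hardness. Section VII concludes.

## II. Preliminaries

### A. Notations

A *quadratic* is a polynomial of degree at most two. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector, and $\operatorname{conv}$ for the convex hull. Balls are closed, have positive radius, and are centered at the origin.

We use Kakutani's theorem in the following form. A correspondence from a nonempty compact convex set $D\subset\mathbb R^m$ to itself has a fixed point if it has a closed graph and nonempty convex values. By Carathéodory's theorem, taking convex hulls of the values preserves closedness of the graph of a correspondence with values in $D$.

### B. Quadratic Maps

*Lemma 1 ([9]):* Let $f,g$ be quadratics on $\mathbb R^m$ with $m\ge2$. If some linear combination of their Hessians is positive definite, then $\{(f(y),g(y)):y\in\mathbb R^m\}$ is convex.

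*Lemma 2 ([10]):* A point $y$ with $\|y\|\le\rho$ minimizes a quadratic $f$ over the ball of radius $\rho$ if and only if some $\lambda\ge0$ satisfies $\nabla f(y)+2\lambda y=0$, $\nabla^2f+2\lambda I\succeq0$, and $\lambda(\|y\|^2-\rho^2)=0$.

*Lemma 3 ([5, Theorem 1.2]):* Fix $k$. Let $\mathcal Q:\mathbb R^l\to\mathbb R^k$ have rational quadratic components, and let $F$ be a rational polynomial in $k$ variables. In time polynomial in $l$, $\deg F$, and the bit size of the data, one can decide whether $F\circ\mathcal Q$ has a real zero and, if so, compute one with real algebraic coordinates.

Lemma 3 also solves any system consisting of a bounded number of conditions of the following two types:

(T1) a polynomial equation or weak inequality in a bounded number of quadratics;

(T2) a vector equation $\sum_j\tau_jL_j=0$ with a bounded number of terms, where each $L_j$ is an affine map of the unknowns and each $\tau_j$ is a scalar unknown or a constant.

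Indeed, an inequality becomes an equation after adding a squared slack variable. The squared norm of the left side of (T2) is a polynomial in the quadratics $\tau_j$ and $L_i^TL_j$. A sum of squares then combines all the equations into one.

## III. Problem Formulation

### A. System Model

We use the game of [1], with the unconstrained followers of its Section IV. Follower $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^n$ to minimize

$$\tfrac12x_i^TQ_ix_i+\Big(\sum_{j\ne i}a_{ij}x_j+P_{0i}y\Big)^Tx_i,\qquad Q_i\succ0,$$

where $\mathcal A=[a_{ij}]$ is row stochastic with zero diagonal. The leader chooses $y\in\Omega_y\subset\mathbb R^m$ to minimize $\Phi(\Lambda(y,\sigma_0))$. Here $\sigma_0=\sum_ia_{0i}x_i$ for a probability vector $a_0$, and the $p$ components of $\Lambda$ are quadratics in $(y,\sigma_0)$. Put $Q=\operatorname{diag}(Q_1,\dots,Q_N)+\mathcal A\otimes I_n$ and $P=\operatorname{col}\{P_{01},\dots,P_{0N}\}$.

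*Assumption 1:* The matrix $Q$ is invertible. The function $\Phi:\mathbb R^p\to\mathbb R$ is convex, differentiable, and constant on no segment of positive length.

Every convex canonical function on $\mathbb R^p$ qualifies, since an injective gradient implies strict convexity. So does $\frac12(\xi_1-d)^2+\xi_2$, which gives the localization cost simulated in [1].

A follower's expected cost is strictly convex in its own strategy and depends on the other players only through their means. Hence followers do not randomize. If the leader's mean strategy is $w$, their unique equilibrium is $\boldsymbol x=-Q^{-1}Pw$. Then $\sigma_0=Kw$ with $K=-(a_0^T\otimes I_n)Q^{-1}P$. Define

$$\Lambda_w(y)=\Lambda(y,Kw),\qquad J(y,w)=\Phi(\Lambda_w(y)),\qquad \mathcal B(w)=\arg\min_{y\in\Omega_y}J(y,w).$$

The Hessian $G(\eta)=\nabla_y^2(\eta^T\Lambda_w)$ depends only on $\eta\in\mathbb R^p$.

A general convex set $\Omega_y$ could hide any number of constraints, so we consider two settings:

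- the *ball setting*, in which $\Omega_y$ is a ball $D$ and $r=p+1$;
- the *free setting*, in which $\Omega_y=\mathbb R^m$ and $r=p$.

*Assumption 2 (free setting only):* (a) $G(\eta^0)\succ0$ for some $\eta^0$. (b) There is a ball $D$ such that $\emptyset\ne\mathcal B(w)\subset D$ for all $w\in D$.

*Remark 1:* Part (a) is weaker than the nonemptiness of the set $\mathcal S_2^+$ assumed in [1]. Part (b) describes a compact constraint that never binds. An equilibrium with mean in $D$ remains one when $\Omega_y$ is replaced by any compact convex set containing $D$.

### B. Stackelberg and Nash Equilibria

An SE is given by a minimizer of $J(y,y)$ over $\Omega_y$, together with the followers' response.

*Definition 1:* Consider a lottery on finitely many *atoms* $y^j\in\Omega_y$, with positive weights and mean $w$. Together with $\boldsymbol x=-Q^{-1}Pw$, it is an *$\varepsilon$-NE* if every atom is an $\varepsilon$-best response, that is,

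$$J(y^j,w)\le\inf_{y\in\Omega_y}J(y,w)+\varepsilon .$$

It is an *NE* if $\varepsilon=0$, and it is *pure* if it has one atom.

Thus $w$ is the mean of an NE exactly when $w\in\operatorname{conv}\mathcal B(w)$.

All our examples and reductions use $\Phi=\|\cdot\|^2$ and the same network: $N=2$, $n=m$, $Q_1=Q_2=2I$, $a_{12}=a_{21}=1$, and $P_{01}=P_{02}=-3I$. Here $x_1=x_2=w$, so $K=I$. Appending zero components to $\Lambda$ extends any example with $r=3$ to larger $r$.

*Example 1:* In the free setting let $\Lambda_w(y)=(\|y\|^2-1,\ 1+y^Tw)$. Since $J(0,w)=2$, Assumption 2 holds with $D$ of radius $2$. We have $J(w,w)-J(-w,w)=4\|w\|^2$, so a pure NE must have $w=0$. But $\mathcal B(0)$ is the unit sphere. Hence there is no pure NE, while a fair coin toss between $e_1$ and $-e_1$ is an NE.

On the unit ball, the scalar $\Lambda_w(y)=3-\|y\|^2+y^Tw$ behaves in the same way, because $J(w,w)-J(-w,w)=4(3-\|w\|^2)\|w\|^2$. Both games have $r=2$.

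## IV. Support Size of Nash Equilibria

*Theorem 1:* Suppose that Assumptions 1 and 2 hold.

(1) If $r=1$, there is a pure NE.

(2) If $r=2$, there is an NE with at most two atoms.

(3) If $r\ge3$, there is an NE with at most $m+1$ atoms.

For every $m\ge1$ and every $r\ge2$, in both settings, some game has no NE with fewer atoms than the stated bound.

We first identify the best-response sets, then prove a fixed-point theorem for them, and finally construct the extremal games.

### A. Best Responses

Call the free setting with $(m,p)=(1,2)$ the *exceptional case*.

*Lemma 4:* Let $r\le2$, and exclude the exceptional case.

(1) There is a continuous map $\xi:D\to\mathbb R^p$ such that $\mathcal B(w)=\{y\in\Omega_y:\Lambda_w(y)=\xi(w)\}$ for all $w\in D$.

(2) For any $w$, a point $y\in\Omega_y$ lies in $\mathcal B(w)$ if and only if it minimizes $\eta^T\Lambda_w$ over $\Omega_y$, where $\eta=\nabla\Phi(\Lambda_w(y))$.

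*Proof:* The set $\Lambda_w(\Omega_y)$ is convex. For $p=1$ it is an interval, and for $p=2$ Lemma 1 applies. Statement (2) is the first-order condition for minimizing $\Phi$ over this convex set.

For $w\in D$ a minimizer $\xi(w)$ exists, and it is unique by Assumption 1. Since $J$ is continuous, $\mathcal B$ has a closed graph in $D\times D$. Hence $\xi$ has a compact graph and is continuous. □

### B. A Fixed-Point Theorem for Two Quadrics

*Lemma 5:* Let $D\subset\mathbb R^m$ be nonempty, compact, and convex. Let $f_w,g_w$ be quadratics whose coefficients depend continuously on $w\in D$, with $\nabla^2f_w\succ0$. Suppose that

$$X(w)=\{y\in\mathbb R^m:f_w(y)=g_w(y)=0\}$$

is a nonempty subset of $D$ for every $w\in D$. Then some $w\in D$ is a convex combination of at most two points of $X(w)$.

*Remark 2:* The conclusion does not follow from a Carathéodory bound on the sets $X(w)$. The vertices of a square form such a set, and most points of the square need three of them. The proof shows instead that the fixed points cannot all be of this kind.

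*Proof:* The correspondence $\operatorname{conv}X$ satisfies the hypotheses of Kakutani's theorem, which proves the case $m=1$. Let $m\ge2$, and suppose that the conclusion fails. We construct a correspondence that contradicts Kakutani's theorem.

*Step 1: Normalization.* Suppose that $f_w(w)<0$. Then every ray from $w$ meets the ellipsoid $\mathcal E_w=\{f_w=0\}$ exactly once. Put

$$h_w=g_w-\frac{g_w(w)}{f_w(w)}f_w,\qquad h_w(w+v)=S_w(v)+b_w^Tv,$$

where $S_w$ is a quadratic form. Then $X(w)=\mathcal E_w\cap\{h_w=0\}$.

Let $U$ be the set of $w\in D$ such that $f_w(w)<0$, $b_w\ne0$, and $S_w$ takes both signs on $\mathbb R^m$ but is definite on $b_w^\perp$. This set is relatively open in $D$, and the sign of $S_w$ on $b_w^\perp$ is locally constant on $U$. Multiplying $h_w$ by this sign, we may assume that $S_w$ is positive definite on $b_w^\perp$ for $w\in U$. The coefficients of $h_w$ remain continuous on $U$.

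*Step 2: Every fixed point of $\operatorname{conv}X$ lies in $U$.* Let $w=\sum_i\lambda_i(w+v_i)$, with positive weights and $w+v_i\in X(w)$. Since the conclusion fails, $w\notin X(w)$. So all $v_i$ are nonzero, and strict convexity gives $f_w(w)<0$.

There is no $v\ne0$ with

$$S_w(v)=0\quad\text{and}\quad b_w^Tv=0.\tag{1}$$

Otherwise $h_w$ would vanish on the line $w+\mathbb Rv$. This line meets $\mathcal E_w$ on both sides of $w$, which would give the conclusion.

Now $S_w(v_i)=-b_w^Tv_i$. By (1) these numbers are nonzero, and their weighted sum is zero because $\sum_i\lambda_iv_i=0$. Hence $b_w\ne0$ and $S_w$ takes both signs. By (1) again, $S_w$ is definite on $b_w^\perp$. Thus $w\in U$.

*Step 3: Restriction to a half-space.* For $w\in U$ define

$$X^-(w)=\{y\in X(w):b_w^T(y-w)\le0\}.$$

This set is nonempty. To see this, choose a nonzero $v^0\in b_w^\perp$ and a vector $v^1$ with $S_w(v^1)<0$. Changing the sign of $v^1$ if necessary, we have $b_w^Tv^1\le0$. The two vectors are linearly independent, since $S_w$ has opposite signs on them. The rays from $w$ with directions in the segment $[v^0,v^1]$ therefore trace an arc on $\mathcal E_w$, along which $b_w^T(y-w)\le0$. The function $h_w$ is positive at the start of the arc and negative at its end, so it vanishes somewhere on it.

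Moreover, $h_w>0$ at every point of $\mathcal E_w$ with $b_w^T(y-w)=0$. Hence $b_w^T(y-w)<0$ on all of $X^-(w)$, and so $w\notin\operatorname{conv}X^-(w)$.

*Step 4: The contradiction.* Put $T(w)=\operatorname{conv}X^-(w)$ for $w\in U$, and $T(w)=\operatorname{conv}X(w)$ otherwise. The values are nonempty and convex. The graph is closed over the open set $U$. It is also closed at points $w\notin U$, because $T\subset\operatorname{conv}X$ everywhere, with equality at $w$. By Steps 2 and 3, $T$ has no fixed point. This contradicts Kakutani's theorem. □

### C. Proof of Theorem 1

*Upper bounds.* Kakutani's theorem applied to $\operatorname{conv}\mathcal B$ on $D$, followed by Carathéodory's theorem, gives an NE with at most $m+1$ atoms. This is the bound of [3]. It proves (3), and also (2) in the exceptional case.

Let $r=1$. By Lemma 4 and Assumption 2(a), for $w\in D$,

$$\mathcal B(w)=\{y:(y-c(w))^TA(y-c(w))=t(w)\},$$

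where $A\succ0$ is constant, $c$ and $t$ are continuous, and $t\ge0$. Fix $v$ with $v^TAv=1$. Then $w\mapsto c(w)+\sqrt{t(w)}\,v$ is a continuous selection of $\mathcal B$. Brouwer's theorem gives a pure NE.

Let $r=2$. In the free setting, complete $\eta^0$ to a basis $\eta^0,\eta^1$ of $\mathbb R^2$. Apply Lemma 5 to $f_w=(\eta^0)^T(\Lambda_w-\xi(w))$ and $g_w=(\eta^1)^T(\Lambda_w-\xi(w))$. Their common zero set is $\mathcal B(w)$.

In the ball setting with radius $\rho$, apply Lemma 5 on the ball of radius $\rho$ in $\mathbb R^{m+1}$. At the parameter $(w,t')$, use the quadratics $\|y\|^2+t^2-\rho^2$ and $\Lambda_w(y)-\xi(w)$ in the variables $(y,t)$. Their common zero set projects onto $\mathcal B(w)$, so dropping the last coordinate gives the required NE.

*Lower bounds.* Example 1 treats $r=2$. For $r=3$, identify $\mathbb R^m$ isometrically with $\mathcal H=\{u\in\mathbb R^{m+1}:\sum_{i=0}^mu_i=1\}$, placing the origin at the barycenter of $e_0,\dots,e_m$. Norms and inner products below are those of $\mathbb R^{m+1}$. Put

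$$s=\sum_iiu_i,\qquad \Gamma_0=\sum_iu_i^2-1,\qquad \Gamma_1=\sum_iiu_i^2-s,\qquad \Gamma_2=\sum_ii^2u_i^2-s^2.$$

Each $\Gamma_j$ vanishes at every vertex $e_i$, and

$$V(u):=\Gamma_2-2s\Gamma_1+s^2\Gamma_0=\sum_i(i-s)^2u_i^2.\tag{2}$$

On $\mathcal H$, the function $V$ vanishes only at the vertices. For $L\ge2$ define

$$\Lambda_w(u)=\big(L^2\Gamma_0,\ L^2\Gamma_1,\ L\Gamma_2+2+w^Tu\big).$$

In the ball setting, omit the first component and take $\Omega_y=\{u\in\mathcal H:\Gamma_0\le0\}$.

Comparison with the vertices shows that every best response $u$ satisfies

$$\|\Lambda_w(u)\|\le\min_i|2+w_i|,\qquad L^2(\|u\|^2-1)\le2+\|w\|.$$

Hence Assumption 2 holds with $D=\{u\in\mathcal H:\|u\|\le2\}$ and $\eta^0=(1,0,0)$. Applied to an atom of largest norm, the second inequality also shows that all atoms of any NE lie in $D$.

At such an atom we therefore have $\Gamma_0\le4/L^2$, $|\Gamma_1|\le4/L^2$, and $L\Gamma_2+w^Tu\le\min_iw_i$. By (2),

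$$LV(u)+w^Tu\le\min_iw_i+C_m/L,\tag{3}$$

where $C_m$ depends only on $m$.

Suppose that an NE with at most $m$ atoms exists for arbitrarily large $L$. Pass to a subsequence along which the atoms and weights converge. By (3), the limit is a lottery on at most $m$ vertices, and each vertex $e_i$ that it uses satisfies $w_i\le\min_jw_j$. Here $w_i$ is the probability of $e_i$. Some vertex is unused, so the minimum is zero, which is a contradiction. Thus, for large $L$, every NE has at least $m+1$ atoms. □

## V. Equilibrium Computation

From now on all data, including the radius of $D$, are rational. The function $\Phi$ is a polynomial, given by the dense list of its coefficients. Assumptions 1 and 2 are promises on the input.

### A. Stackelberg Equilibrium and Best Responses

*Remark 3:* Fix $p$. The conditions $J(y,y)\le\kappa$ and $y\in\Omega_y$ are of type (T1). Lemma 3 therefore decides in polynomial time whether the leader can commit to a cost of at most $\kappa$. If $\Omega_y$ is a ball or $\Phi\ge0$, bisection gives an $\varepsilon$-optimal commitment in time polynomial in the input size and $\log(1/\varepsilon)$. The same argument, followed by rounding toward zero, gives a rational $\varepsilon$-minimizer of $J(\cdot,w)$ over $D$ for any rational $w$. These facts are direct consequences of [5].

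### B. Nash Equilibrium

Let $r\le2$, and exclude the exceptional case for the moment. By Lemmas 2 and 4, $y\in\mathcal B(w)$ if and only if there are $\eta$ and $\lambda\ge0$ such that

$$\eta=\nabla\Phi(\Lambda_w(y)),\qquad \nabla_y(\eta^T\Lambda_w)(y)+2\lambda y=0,\qquad G(\eta)+2\lambda I\succeq0.\tag{4}$$

In the free setting we also require $\lambda=0$. In the ball setting we require $\|y\|^2\le\rho^2$ and $\lambda(\|y\|^2-\rho^2)=0$. Thus the semidefinite version of the certificate in [1] is both necessary and sufficient when $r\le2$.

The matrix in (4) has the form $\alpha A+\beta A'$. Here $A\succ0$ and $A'$ are fixed rational symmetric matrices, and $\alpha,\beta$ are rational linear functions of $(\eta,\lambda)$. In the ball setting take $A=I$ and $A'=G(1)$. In the free setting take $A=G(\eta^0)$ and $A'=G(\eta^1)$ for a rational basis $\eta^0,\eta^1$, with $A'=0$ if $p=1$. The matrix inequality is then equivalent to

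$$\alpha+\beta\theta_-\ge0,\qquad \alpha+\beta\theta_+\ge0,\tag{5}$$

where $\theta_-$ and $\theta_+$ are the smallest and largest roots of $\det(A'-\theta A)$.

**Algorithm 1**

1. Compute $A$, $A'$, and rational closed intervals isolating $\theta_-$ and $\theta_+$.
2. Introduce unknowns $w,y^1,y^2\in\mathbb R^m$, a weight $\pi\in[0,1]$, multipliers $(\eta,\lambda)$ for each of the two atoms, and unknowns $\theta_\pm$.
3. Require $\theta_\pm$ to be roots of $\det(A'-\theta A)$ in their intervals, and require $w=\pi y^1+(1-\pi)y^2$.
4. For each atom impose (4) and its side conditions, with (5) in place of the matrix inequality. To search for a pure NE, add $y^1=y^2$.
5. Solve the system by Lemma 3. Output the lottery and $\boldsymbol x=-Q^{-1}Pw$, or report infeasibility.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold and $r\le2$. In polynomial time one can compute an exact NE with at most two atoms, given by real algebraic numbers. In polynomial time one can also decide whether a pure NE exists, and compute one if it does.

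*Proof:* Step 1 takes polynomial time by univariate root isolation, once a rational $\eta^0$ is known. For $p=1$ take $\eta^0=\pm1$. For $p=2$ the admissible vectors $\eta^0$ form a nonempty open cone, which contains a vector $\pm(1,t)$. The inertia of $G((1,t))$ is constant on each interval cut out by the real roots of its determinant. So it suffices to test one rational $t$ in each interval, with both signs.

The system has a bounded number of conditions. The equation for $w$, the stationarity equations, and $y^1=y^2$ are of type (T2). The others are of type (T1), since the components of $\Lambda_w(y^j)$ are quadratics in the unknowns. Lemma 3 therefore applies. The solutions describe exactly the NEs with at most two atoms, and one exists by Theorem 1.

In the exceptional case, Definition 1 with two atoms is a first-order formula in a bounded number of real variables. Such a formula can be decided, and a solution found, in polynomial time [11]. □

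## VI. Hardness with Three Quadratics

We first build a leader who, in effect, chooses among arbitrarily many alternatives whose costs depend on the aggregate. Both reductions then use this leader.

### A. The Construction

Let $d\ge1$ and $k\ge2$, and write $v=(z,u)\in\mathbb R^d\times\mathbb R^k$. Define

$$\omega_0=\|z\|^2,\quad \omega_i=u_i^2\ \ (1\le i\le k),\qquad \mu_0=\|v\|^2,\quad \mu_1=\sum_ii\omega_i,\quad \mu_2=\sum_ii^2\omega_i.$$

Let $\tilde w=(\bar z,\bar u_1,\dots,\bar u_{k-1})$ denote the corresponding coordinates of the leader's mean $w$. Let $c_1,\dots,c_{k-1}$ be affine functions of $\tilde w$ such that $|c_i|\le4k$ whenever $\|\tilde w\|\le2$, and put $c_k=0$.

Take $\delta=k^{-C}$, where $C$ is a large absolute integer. With one further scalar variable $s$, set

$$\ell=\sum_{i=1}^k\frac{c_iu_i}{2i},\qquad q_1=\mu_1+\delta\ell,\qquad q_2=\mu_2+\delta\|u\|^2,$$

$$\Lambda_w=\Big(q_1-2s,\ \ \delta^{-1}+\tfrac\delta2(q_2-2s^2),\ \ \delta^{-1}(\mu_0-1)\Big).\tag{6}$$

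In the free setting the leader's strategy is $y=(v,s)$.

In the ball setting it is $y=(z,u_1,\dots,u_{k-1},\delta^2s)$, restricted to the unit ball, and we define $u_k=(1-\|z\|^2-\sum_{i<k}u_i^2)^{1/2}$. Since $c_k=0$, only $u_k^2$ occurs in (6), so the components remain quadratics. The third one vanishes and is omitted. The feasible pairs $(v,s)$ are those with $\|v\|=1$ and $u_k\ge\delta^2|s|$.

In both settings $r=3$. Define

$$Z=\{(z,0):\|z\|=1\}\cup\{(0,\pm e_i):1\le i\le k\},\qquad \gamma(v)=\|u\|^2-2\mu_1\ell.$$

Then $\gamma(z,0)=0$ and $\gamma(0,\pm e_i)=1\mp c_i$.

Throughout this section, $O(t)$ denotes a quantity of absolute value at most $k^{C_0}t$, where $C_0$ is an absolute constant independent of $C$. Choosing $C$ large makes each $O(\delta)$ smaller than any prescribed fixed power of $1/k$.

*Lemma 6:* The game (6) has the following properties.

(1) Assumptions 1 and 2 hold. Every $\delta^2$-best response to any $w$ has $\|v\|\le2$. In particular, $\|\tilde w\|\le2$ at every $\delta^2$-NE.

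(2) If $\|\tilde w\|\le2$, then for every $\delta^2$-best response there is $v'\in Z$ with $\|v-v'\|=O(\delta)$ and $\gamma(v')\le\min_Z\gamma+O(\delta)$.

(3) If $\|\tilde w\|\le2$ and $\max_i|c_i|\le1-1/(12k)$, then every strategy with $\|z\|=1$, $u=0$, and $s=0$ is an exact best response.

*Proof:* The strategies named in (3) cost $\delta^{-2}$ for every $w$. So at any point of cost at most $\delta^{-2}+\delta^2$, each component of $\Lambda_w$ has absolute value at most $2/\delta$. This gives $\|v\|^2\le3$ and $s^2\le q_2/2+3\delta^{-2}$. In the free setting, best responses therefore exist and lie in the ball of radius $3/\delta$. The third component of (6) minus the second has a positive definite Hessian. This proves (1).

Now let $\|\tilde w\|\le2$ and $\|v\|\le2$. Put $\nu=\mu_0-1$ and

$$W=\mu_0\mu_2-\mu_1^2=\sum_{0\le i<j\le k}(i-j)^2\omega_i\omega_j.$$

Expanding the squares in (6) gives

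$$J-\delta^{-2}=\delta^{-2}\nu^2-\nu\mu_2+W+\delta\gamma(v)-\delta^2\ell^2+2(s-q_1)^2+\tfrac{\delta^2}{4}(q_2-2s^2)^2.\tag{7}$$

Let $v'$ be a point of $Z$ nearest to $v$, and let $\Delta=\|v-v'\|$. We claim that

$$\Delta^2\le36(W+\nu^2).\tag{8}$$

Let $\omega_i$ be a largest weight, and put $t=\mu_0-\omega_i\le4$. Then

$$\Delta^2\le t+(\sqrt{\omega_i}-1)^2\le t+(\nu-t)^2\le9t+2\nu^2,\qquad W\ge\tfrac12\Big(\mu_0^2-\sum_j\omega_j^2\Big)\ge\tfrac12\mu_0t.$$

If $\mu_0\ge1/2$, then $t\le4W$. Otherwise $t<1/2<2\nu^2$. Either way (8) follows.

We have $|\nu\mu_2|\le\frac12\delta^{-2}\nu^2+\frac12\delta^2\mu_2^2$, and both $\mu_2^2$ and $\ell^2$ are $O(\|u\|^2)$. So (7) and (8) give

$$J-\delta^{-2}\ge\Delta^2/36+\delta\gamma(v)-O(\delta^2\|u\|^2).\tag{9}$$

On $\|v\|\le2$ the function $\gamma$ is $O(1)$-Lipschitz. Using $O(\delta\Delta)\le\Delta^2/72+O(\delta^2)$, we obtain

$$J-\delta^{-2}\ge\Delta^2/72+\delta\gamma(v')-O(\delta^2).\tag{10}$$

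For an upper bound, take $i<k$ and test the point $z=0$, $u=\pm\sqrt{1-\delta^2}\,e_i+\delta e_k$, $s=q_1$. It is feasible in both settings, because $\delta|q_1|\le1$. It has $\nu=0$ and $W=O(\delta^2)$, so (7) gives $J-\delta^{-2}=\delta\gamma(0,\pm e_i)+O(\delta^2)$. The points $(0,\pm e_k)$ do not minimize $\gamma$ on $Z$, and the points $(z,0)\in Z$ with $s=0$ give $J=\delta^{-2}$. Therefore

$$\min J-\delta^{-2}\le\delta\min_Z\gamma+O(\delta^2).$$

Comparison with (10) proves (2).

For (3), it suffices by (1) to show that $J\ge\delta^{-2}$ whenever $\|v\|\le2$. If $v'=(0,\pm e_i)$, then $\gamma(v')\ge1/(12k)$, and (10) gives the claim. Otherwise $\Delta\ge\|u\|$. Since $\gamma(v)=O(\|u\|^2)$, inequality (9) then gives $J-\delta^{-2}\ge(1/36-O(\delta))\|u\|^2\ge0$. □

### B. Pure Equilibria

*Theorem 3:* Fix $r\ge3$. In either setting, it is NP-hard to distinguish games that have a pure NE from games that have no pure $\varepsilon$-NE. This holds under Assumptions 1 and 2, with $\Phi=\|\cdot\|^2$, two followers, and $1/\varepsilon$ and all coefficients polynomially bounded.

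*Proof:* Deciding whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge is NP-complete [12]. We encode this problem as norm maximization over a polytope, an idea familiar from [13].

Add isolated vertices so that the number $d$ of vertices is a perfect square. For $z\in\mathbb R^d$ put $\zeta=\sqrt d\,z$. Let $l_1(z),\dots,l_{k-1}(z)$ list the linear forms $\zeta_j$, one for each vertex, and $\zeta_a+\zeta_b+\zeta_c$, one for each edge $\{a,b,c\}$. Then $k>d$. Put $\tau=1/(4d)$ and

$$c_i=\frac{l_i(\bar z)}{1+\tau/2}.$$

These functions satisfy $|c_i|\le2\sqrt{3d}\le4k$ for $\|\tilde w\|\le2$. Use the game (6) with $\varepsilon=\delta^2$.

A proper coloring $\zeta\in\{\pm1\}^d$ gives a unit vector $z$ with all $|l_i(z)|=1$. At $\bar z=z$ we have $|c_i|\le1-\tau/3\le1-1/(12k)$. By Lemma 6(3), the strategy with this $z$, $u=0$, and $s=0$ is a pure NE.

Now suppose that there is no proper coloring. Then every unit vector $z$ satisfies $\max_i|l_i(z)|>1+\tau$. Indeed, if all $|\zeta_j|\le1+\tau$, then

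$$\zeta_j^2\ge d-(d-1)(1+\tau)^2\ge1-3d\tau=\tfrac14 .$$

An edge on which the signs of $\zeta$ agree then gives a form of absolute value at least $3/2$.

Suppose that $y=w$ is a pure $\delta^2$-NE, and take $v'$ from Lemma 6(2). There are two cases.

- If $v'=(z',0)$, then $\bar z$ is within $O(\delta)$ of the unit vector $z'$. Hence $\max_i|c_i|\ge1+\tau/3-O(\delta)$. So $\min_Z\gamma\le-\tau/3+O(\delta)$, whereas $\gamma(v')=0$.
- If $v'=(0,\pm e_i)$, then $\|\bar z\|=O(\delta)$. So $\gamma(v')\ge1-O(\delta)$, whereas $\min_Z\gamma\le0$.

Both cases contradict Lemma 6(2). □

### C. Mixed Equilibria

*Theorem 4:* Fix $r\ge3$. In either setting, under Assumptions 1 and 2, finding an $\varepsilon$-NE with rational atoms and weights is PPAD-complete. Membership holds with $\varepsilon$ given in binary. Hardness holds with $\Phi=\|\cdot\|^2$, two followers, and $1/\varepsilon$ and all coefficients polynomially bounded.

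*Proof: Hardness.* Finding a $1/h$-approximate NE of an $h\times h$ bimatrix game with payoffs in $[0,1]$ is PPAD-complete [14, Theorem 1.2]. We combine the symmetrization of [15] with the imitation idea of [16].

Apply $t\mapsto(1+t)/2$ to all payoffs, obtaining matrices $R_1,R_2$ with entries in $[1/2,1]$. Put

$$R=\begin{bmatrix}0&R_1\\R_2^T&0\end{bmatrix},\qquad d=1,\qquad k=2h+1,\qquad c_i=3+\sum_{j<k}R_{ij}\bar u_j\quad(i<k).$$

Then $|c_i|\le3+2\sqrt{2h}\le4k$ for $\|\tilde w\|\le2$.

Consider a $\delta^2$-NE of (6). By Lemma 6, every atom has $v$ within $O(\delta)$ of $Z$. Hence $\sum_{j<k}|\bar u_j|\le1+O(\delta)$, and $c_i\ge2-O(\delta)$ for $i<k$. So $\gamma(0,e_i)\le-1+O(\delta)$ for $i<k$, while $\gamma\ge0$ on the rest of $Z$.

By Lemma 6(2), each atom is therefore within $O(\delta)$ of some $(0,e_i)$ with $i<k$ and $c_i\ge\max_{j<k}c_j-O(\delta)$. The index $i$ is that of the largest of $u_1,\dots,u_{k-1}$. Let $\pi$ be the resulting distribution on indices. Since $\bar u_i=\pi_i+O(\delta)$,

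$$\pi_i>0\ \Longrightarrow\ (R\pi)_i\ge\max_j(R\pi)_j-\varepsilon',\tag{11}$$

where $\varepsilon'=O(\delta)\le1/(16h)$.

Split $\pi=(\pi',\pi'')$ into two blocks of length $h$. One block has mass at least $1/2$, so $\max_j(R\pi)_j\ge1/4$. By (11), every index in the support has $(R\pi)_i\ge1/8$. Thus, if either block is nonzero, the other has mass at least $1/8$. It follows that both have mass at least $1/8$. Normalizing them gives an $8\varepsilon'$-approximate NE of $(R_1,R_2)$, which is a $1/h$-approximate NE of the original game.

*Membership.* We use the standard simplicial approximation of Kakutani's theorem. Take a cube containing $D$. Let $M\ge1$ be a Lipschitz constant of $J(y,\cdot)$ on the cube, valid for all $y\in D$ and of polynomial bit size. Take a Kuhn triangulation of the cube whose simplices have diameter at most $\kappa=\varepsilon/(8M)$.

At each grid point $a$, Remark 3 provides, deterministically and in polynomial time, a rational $\varepsilon/2$-minimizer $T(a)\in D$ of $J(\cdot,a)$ over $D$. Extend $T$ affinely on each simplex. The resulting self-map of the cube is computable in polynomial time and has a Lipschitz constant of polynomial bit size. For such maps, finding a rational $a$ with $\|T(a)-a\|\le\kappa$ is in PPAD [17].

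Write $a=\sum_j\lambda_ja^j$ in its simplex, and give the atom $T(a^j)$ the weight $\lambda_j$. The mean $w=T(a)$ lies in $D$ and is within $2\kappa$ of each $a^j$. Hence every atom has cost at most

$$\min_{y\in D}J(y,w)+\varepsilon/2+4M\kappa=\min_{y\in D}J(y,w)+\varepsilon.$$

Since $w\in D$, the minimum over $D$ equals the minimum over $\Omega_y$. The lottery is therefore an $\varepsilon$-NE. □

## VII. Concluding Remarks

For the games considered here, the number of quadratics in the leader's problem determines both the worst-case support size and the complexity of Nash equilibria. With two quadratics, one toss of a possibly biased coin suffices, and an exact equilibrium can be found in polynomial time. With three, the leader may need $m+1$ strategies, and equilibrium computation is as hard as in bimatrix games. The leader's own optimization problems remain tractable, so the difficulty comes from the equilibrium condition.

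Algorithm 1 relies on symbolic computation and is not intended as a practical method. A first-order or distributed method with a global guarantee for $r=2$ would be useful. We also leave open whether Assumption 2(a) can be removed from the two-atom bound, and what happens with several non-convex players.
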